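# Sharp Thresholds for the Gaussian Hierarchical Model in Empirical Bayes with Exponential Family Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes analyses routinely treat $Q$ approximately normal estimates as exactly normal. This manuscript determines how large $Q$ may be before this changes the statistical problem. Each unit supplies one observation from a regular, skewed, one-parameter exponential family with effective sample size $m\to\infty$, and the unknown is an arbitrary prior on a compact interval. The leading example is the uniform-kernel density estimate at a point, with $m=nh$. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to the variance-stabilized Gaussian hierarchical model if and only if $\log Q=o(m^{1/7})$. Once $Q$ exceeds a fixed power of $m$, the Le Cam distance has exact order $\min\{1,(\log Q)^{7/4}m^{-1/4}\}$. If each unit has two or more parameters, observed independently and with an arbitrary joint prior, equivalence holds if and only if $Q=o(m)$.

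**Keywords**: asymptotic equivalence, mixture model, kernel estimator, normal approximation

# 1 Introduction

Empirical Bayes methods are seldom applied to raw data. Each of $Q$ experimental units is first reduced to an estimate, the estimate is declared Gaussian, and a prior is learned from the ensemble. Ker and Ergün (2004) took this route with kernel density estimates at a support point. They argued that a large sample within each unit justifies the hierarchical model, with no need for $Q$ to grow. Learning a prior, however, is most attractive when $Q$ is large, and then the small errors of $Q$ normal approximations accumulate. With effective sample size $m$, each unit contributes a squared Hellinger distance of order $1/m$. This suggests that the Gaussian model is adequate only for $Q=o(m)$.

This manuscript shows that the true range is exponentially larger. For one-parameter exponential families satisfying (A1)–(A3) below, with an unrestricted prior on a compact interval as the unknown, the exact and Gaussian hierarchical models are asymptotically equivalent precisely when
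$$\log Q=o(m^{1/7}).$$
In this range the data can be transformed, without knowledge of the prior, into a sample that no test can distinguish from a Gaussian mixture sample with the same prior, and conversely. The transformation borrows strength: the units jointly estimate the error of their own normal approximation and remove it. The phenomenon is confined to one parameter per unit. With two or more, the threshold falls to $Q=o(m)$.

Earlier equivalence theorems for counts concern a fixed function or vector of parameters. See Nussbaum (1996), Grama and Nussbaum (1998), Carter (2002), Brown et al. (2004) and, for sharp rates, Ray and Schmidt-Hieber (2018). In a mixture the parameters are latent, and conditioning on them gives only the range $Q=o(m)$. Closest in motivation is Chen et al. (2026), who study nonparametric empirical Bayes procedures under approximate normality. Tian et al. (2017), Vinayak et al. (2019) and Lee and Kennedy (2026) obtain rates for particular estimation problems in binomial mixtures. We know of no earlier result that compares the exact and Gaussian mixture experiments over all decision problems when $Q$ exceeds $m$.

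Several tools are borrowed. Two-stage sample splitting follows Nussbaum (1996), and the insertion of draws from an estimated density appears in Low and Zhou (2007). Sinc kernels for mixtures were used by Zhang (1997), and products of sinc functions go back to Ingham (1934). The lower bounds use Hermite perturbations of a Gaussian prior (Kim, 2014; Polyanskiy and Wu, 2021), the comparison of Gaussian shifts of unequal precision (Torgersen, 1972), and the accumulation of second-order differences (Brown and Zhang, 1998; Ray and Schmidt-Hieber, 2018).

The results have three main strengths. First, the prior needs no smoothness or parametric form. Second, the conclusion covers all bounded losses at once. Third, both thresholds are exact, with no logarithmic gaps. We describe the model and the transformation, prove equivalence, and then prove the lower bounds.

# 2 The Hierarchical Model

Let $f_1,\dots,f_Q$ be independent, identically distributed random densities, with $n$ observations from each. The uniform-kernel estimate at a support point is $\hat f_i=X_i/(nh)$, where $X_i$ counts the observations in a window of length $h$. Given $f_i$,
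$$X_i\sim\mathrm{Binomial}(n,h\mu_i),$$
where $\mu_i$ is the density value plus the bias. Suppose that $\mu_i\in[\mu_-,\mu_+]$ for fixed $0<\mu_-<\mu_+$, and that $h\mu_+\le1/2$. The distribution of the $\mu_i$ is otherwise arbitrary.

More generally, let $X$ have density
$$p(x\mid\eta)=w_0(x)\exp\{\eta x-m\psi(\eta)\},\qquad\eta\in I,$$
with respect to Lebesgue measure or counting measure on $\mathbb Z$. Here $I$ is a compact interval. The family and $I$ may vary with $m$, subject to the following conditions for a fixed $c_0>0$. Write $I^+$ for the real $c_0$-neighborhood of $I$.

**(A1)** The length of $I$ lies in $[c_0,1/c_0]$. The function $\psi$ is analytic and bounded by $1/c_0$ on the complex $2c_0$-neighborhood of $I$. On $I^+$ the family is defined and $\psi''\ge c_0$.

**(A2)** If $\eta\in I^+$ and $x=m\psi'(\eta)$, with $x$ an integer in the lattice case, then $|\sqrt{2\pi m\psi''(\eta)}\,p(x\mid\eta)-1|\le1/(c_0m)$.

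**(A3)** $|\psi'''(\eta)|\ge c_0$ for some $\eta\in I$.

Condition (A2) is the saddlepoint approximation (Daniels, 1954). Stirling's formula gives it for the binomial, Poisson, negative binomial and gamma families. Condition (A3) is needed only for the lower bounds. The kernel example satisfies all three conditions with $m=nh$ and $\psi(\eta)=h^{-1}\log(1+he^\eta)$.

Use the variance-stabilized parameter $t=\sqrt m\int^\eta\sqrt{\psi''}$, with inverse $\eta(t)$. It ranges over an interval $T$ whose length is of order $\sqrt m$. In the kernel example, $t=2\sqrt n\arcsin\sqrt{h\mu}$. Define $x(t)=m\psi'(\eta(t))$ for $\eta(t)\in I^+$, and extend it to an increasing $C^1$ bijection of $\mathbb R$. Put
$$Y=x^{-1}(X+U),$$
where $U$ is an independent uniform variable on $(-1/2,1/2)$ in the lattice case and $U=0$ otherwise. Observing $Y$ is equivalent to observing $X$. Let $p_t$ be the density of $Y$, and let $q_t(y)=\phi(y-t)$ be the $N(t,1)$ density. The exact and Gaussian hierarchical models are
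$$\mathcal E_1:\ Y_i\mid t_i\sim p_{t_i},\qquad\qquad\mathcal F_1:\ Y_i\mid t_i\sim N(t_i,1),$$
where $t_1,\dots,t_Q$ are independent draws from $G$. The parameter $G$ ranges over all probability measures on $T$. A subscript $G$ denotes mixing, as in $p_G=\int p_t\,G(dt)$.

In $\mathcal E_d$ and $\mathcal F_d$, the prior is any law on $T^d$, and each unit supplies $d$ conditionally independent observations, one for each coordinate. Uniform-kernel estimates on $d$ disjoint windows have this form when the sample sizes are Poisson$(n)$.

The deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels, of the largest total variation distance between the transformed law in $\mathcal E$ and the corresponding law in $\mathcal F$. For losses in $[0,1]$, every risk function in $\mathcal F$ can be matched in $\mathcal E$ to within this amount (Le Cam, 1986). The Le Cam distance is
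$$\Delta_d=\max\{\delta(\mathcal E_d,\mathcal F_d),\delta(\mathcal F_d,\mathcal E_d)\}.$$
Throughout, $m$ exceeds a large constant, and positive constants $c,C$ depend only on $c_0$ and $d$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

## 2.1 Finite-Sample Distribution of the Estimates

Let $T^+$ be the $m^{1/6}$-neighborhood of $T$. For $y\in T^+$ define
$$\sigma(y)=x'(y)=\sqrt{m\psi''},\qquad\kappa(y)=\frac{\psi'''}{\sqrt m\,(\psi'')^{3/2}},\qquad\omega(y)=\frac{[x(y)]-x(y)}{\sigma(y)}.$$
The derivatives of $\psi$ are evaluated at $\eta(y)$. The bracket denotes rounding in the lattice case and the identity otherwise. Both $\kappa$ and $\omega$ are $O(m^{-1/2})$, and $\kappa'=O(1/m)$. Let
$$B(t,y)=m\{\psi(\eta(t))-\psi(\eta(y))-\psi'(\eta(y))(\eta(t)-\eta(y))\}.$$
With $z=(x-x(y))/\sigma(y)$ and $s=\sigma(y)(\eta(t)-\eta(y))$, we have the identity
$$p(x\mid\eta(t))=p(x\mid\eta(y))\,e^{sz-B(t,y)}.\tag{1}$$

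**Lemma 1.** *Assume (A1) and (A2). For $y\in T^+$, the function $t\mapsto p_t(y)$ extends analytically to $|t-y|\le m^{1/6}$. There, with $u=t-y$,*
$$\frac{p_t(y)}{q_t(y)}=1+\frac{\kappa(y)}{12}u^3+\omega(y)u+O\Big(\frac{1+|u|^6}{m}\Big).\tag{2}$$
*For $t,y\in T^+$ and $0\le v\le m^{1/6}$, we have $p_t(y)\le Ce^{-c(t-y)^2}$ and $P_t(|Y-t|>v)\le Ce^{-cv^2}$.*

*Proof.* By (A1), $\eta(t)$ is analytic on a disc of radius $c\sqrt m$ about $y$. Taylor expansion gives $B=s^2/2+\kappa s^3/6+O(|s|^4/m)$ and $u=s+\kappa s^2/4+O(|s|^3/m)$. Hence
$$B(t,y)=u^2/2-\kappa(y)u^3/12+O(|u|^4/m).\tag{3}$$
Also $B(t,y)\ge cu^2$ for real arguments corresponding to $I^+$.

Define $\bar y$ by $x(\bar y)=[x(y)]$, so that $\bar y=y+\omega(y)+O(m^{-3/2})$. By (1) at $\bar y$ and (A2),
$$p_t(y)=(2\pi)^{-1/2}(1+O(1/m))\,e^{-B(t,\bar y)},$$
where the prefactor does not depend on $t$. This gives (2) and the density bound. The tail bound follows from Chernoff's inequality $P_t(X\ge x(y))\le e^{-B(t,y)}$ for $y\ge t$, and its mirror image. $\square$

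In particular $H^2(p_t,q_t)\le C/m$. Since $H^2$ is convex and subadditive over products, leaving the observations unchanged gives
$$\Delta_d\le C\sqrt{Q/m}.\tag{4}$$

## 2.2 The Correction

Here and in Section 3, $d=1$ and (A1) and (A2) hold. Until Theorem 1 we assume $\sqrt m\le Q\le\exp(m^{1/7})$. Put
$$L=\log Q,\qquad\rho=A\sqrt L,\qquad\beta=Q^{-10},\qquad\mathcal Y=\{y:\operatorname{dist}(y,T)\le\rho\}.$$
Call a quantity *negligible* if it is at most $Q^Ce^{-c\rho^2}$ with $c,C$ independent of $A$. Fix the constant $A\ge6$ so that the negligible quantities below are at most $\beta$. Other constants may depend on $A$. Note that $\rho\log\rho=o(m^{1/6})$.

Let $(a,b)$ be $(p,q)$ or $(q,p)$. We wish to convert a sample from $a_G$ into one from $b_G$. Set $\varepsilon=C_1\rho^3/\sqrt m$, with $C_1$ chosen by (2) so that $|b_t(y)-a_t(y)|\le\varepsilon a_t(y)$ for $y\in T^+$ and real $|t-y|\le\rho$. Define
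$$r_t=a_t+\frac{b_t-a_t}{\varepsilon},\qquad\text{so that}\qquad b_G=(1-\varepsilon)a_G+\varepsilon r_G.$$
Values of $t$ with $|t-y|>\rho$ contribute negligibly to these mixtures. Hence, for $y,y'\in T^+$ with $|y-y'|\le1/\rho$,
$$p_G(y')+\beta\asymp q_G(y')+\beta\asymp q_G(y)+\beta,\qquad-\beta\le r_G(y)\le C(q_G(y)+\beta).\tag{5}$$

Thus $r_G$ is essentially a density. If it were known, we could replace a fraction $\varepsilon$ of the observations by draws from it. We will draw from an estimate instead. The estimation error is then multiplied by the small number $\varepsilon$.

# 3 Asymptotic Equivalence

We need to estimate $r_G(y)$ with variance proportional to $q_G(y)$, even where $q_G$ is very small. The first lemma constructs suitable kernels. Let $o$ denote either family, $p$ or $q$, and put $w=q_G+\rho/Q$.

**Lemma 2.** *For each $y\in\mathcal Y$ there is a countable list $\mathcal K_y$ of functions supported on $|y'-y|\le3\rho/2$, jointly measurable in $(y,y')$ and independent of $G$, with the following properties.*

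*(i) $|\int k\,o_t-r_t(y)|\le\beta$ for all $k\in\mathcal K_y$ and $t\in T$.*

*(ii) For each $G$ there is a function $J\ge1$ with $\int_{\mathcal Y}J^7\le C\sqrt m$ such that, for each $y$, some $k\in\mathcal K_y$ satisfies*
$$\int k(y')^2(1+\rho|y'-y|)^{1/2}w(y')\,dy'\le CJ(y)^7\rho\,w(y).$$

*Proof.* We use the notation of (1) for the family $o$. For $o=q$ this means $\psi(\eta)=\eta^2/2$, $s=t-y$, $z=y'-y$ and $B=s^2/2$.

Fix $y$. Let $\nu$ be Lebesgue measure or, in the lattice case, mass $1/\sigma(y)$ at each lattice value of $z$. Under $t$, the variable $Z=(X-x(y))/\sigma(y)$ has $\nu$-density $p^\circ(z)e^{sz-B(t,y)}$, where $p^\circ$ is its density at $t=y$. For $|z|\le\rho$, Lemma 1 gives $p^\circ(z)\asymp e^{-z^2/2}$, and the corresponding value $y'$ of $Y$ satisfies $y'-y=z+O(\rho^2/\sqrt m)$.

Define $F(s)=e^{B(t,y)}r_t(y)$. By (2) and (3), $F$ is analytic and
$$|F(s)|\le C(1+|s|^3/\rho^3)\qquad(|s|\le m^{1/6}/2).\tag{6}$$
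Let $P$ be its Taylor polynomial at zero of degree $\lfloor\rho^2\rfloor$.

*Construction.* The list is indexed by integers $1\le J\le J_{\max}=\lceil2\log_2\rho\rceil$ and rationals $|\alpha|\le\sqrt L$. Put $z_j=\rho2^{-j}$, $N_j=\lceil12\rho z_j\rceil$ and $\Omega=20\rho J$. Then $\sum_{j\le J}N_j/z_j\le14\rho J$. With $\operatorname{sinc}v=(\sin v)/v$, define
$$S(z)=\frac{\sin\Omega z}{\pi z}\,e^{-5z^2-\alpha z}\prod_{j=1}^J\operatorname{sinc}(z/z_j)^{N_j},$$
$$K=P(-d/dz)S,\qquad k(Y)=\frac{K(Z)}{p^\circ(Z)}1\{|Z|\le\rho\}.$$

*Size.* For $0\le l\le\rho^2$, the $l$th derivatives of the factors of $S$ have the following bounds.

- For $\sin(\Omega z)/(\pi z)$, the bound is $C\Omega^{l+1}/(1+\Omega|z|)$, by integration by parts in its Fourier representation.
- For the exponential, it is $(C\rho)^le^{-4z^2-\alpha z}$, by Cauchy's estimate on a circle of radius $l/\rho$.
- For $\operatorname{sinc}(z/z_j)$, it is $(2/z_j)^l\exp\{-\min(z^2/z_j^2,1)/6\}$. Indeed $|\operatorname{sinc}v|\le e^{-\min(v^2,1)/6}$, and all derivatives of sinc are bounded by one.

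By Leibniz's rule, each differentiation of $S$ costs at most a factor $C_2\Omega$, where we take $C_2\ge1$. By (6) on the circle of radius $2C_2\Omega$, the $l$th Taylor coefficient of $F$ is at most $CJ^3(2C_2\Omega)^{-l}$. Summing gives
$$|K(z)|\le\frac{CJ^3\Omega}{1+\Omega|z|}\,e^{-4z^2-\alpha z}E(z),\tag{7}$$
where $E(z)=\exp\{-\sum_jN_j\min(z^2/z_j^2,1)/6\}$. Retaining a single term of this sum shows that
$$E(z)\le e^{-\rho|z|}\quad(z_J\le|z|\le\rho),\qquad E(z)\le e^{-2^Jz^2}\quad(|z|\le z_J).\tag{8}$$

*Bias.* The product of sinc functions is the characteristic function of a variable $W$ with $|W|\le14\rho J$. Therefore
$$\widetilde S(\zeta):=\int S(z)e^{\zeta z}dz=\frac1{\sqrt{20\pi}}\,\mathbb E\int_{-\Omega}^{\Omega}e^{(\zeta-\alpha+iv+iW)^2/20}\,dv.$$
The last expression equals one if the integral is extended to $\mathbb R$. For real $|s|\le3\rho$, it follows that
$$|\widetilde S(s)-1|\le Ce^{-9\rho^2/20},\qquad|\widetilde S(s+iv)|\le C\Omega e^{\rho^2-v^2/80}\quad(|v|\ge4\Omega).$$
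For these $s$, the Taylor remainder $F(s)-P(s)$ is negligible. Since $\int K(z)e^{\zeta z}dz=P(\zeta)\widetilde S(\zeta)$, the integral $\int K(z)e^{sz}dz$ differs negligibly from $F(s)$.

In the lattice case, Poisson summation adds terms of modulus $|P\widetilde S|(s+2\pi ij\sigma(y))$, $j\ne0$. Their sum is $O(e^{-cm})$, because $\sigma(y)\asymp\sqrt m$ and $|P(\zeta)|\le CJ^3(1+|\zeta|)^{\rho^2}$. By (7), restricting the integral to $|z|\le\rho$ also has negligible effect. Multiplication by $e^{-B}\le1$ proves (i) for $|t-y|\le2\rho$. For other $t$, both terms in (i) are negligible by Lemma 1, since (7) gives $\sup|k|\le Q^3$.

*Variance.* Let $G^+$ be $G$ plus $\rho/Q$ times Lebesgue measure on $T^+$. Its mass is at most $C\rho$. Put
$$\Lambda(z)=\int e^{sz-B(t,y)}G^+(dt).$$
Then $\Lambda(0)\asymp w(y)\ge\rho/Q$, and $w\le Co_{G^+}$ on the support of $k$. For $|z|\le\rho$, (3) and $B\ge cs^2$ give $sz-B\le z^2/2+C$. Hence
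$$\Lambda(z)/\Lambda(0)\le CQe^{z^2/2}.$$

Write $\log\{\Lambda(z)/\Lambda(0)\}=2\alpha_*z+\Gamma(z)$, where $\Gamma$ is convex and $\Gamma(0)=\Gamma'(0)=0$. Taking $z=\pm\sqrt L$ gives $|\alpha_*|\le\sqrt L$. Taking $z=\pm\rho$ gives $\Gamma(\pm\rho)\le\rho^2$, so convexity yields $\Gamma(z)\le\rho|z|$ on $[-\rho,\rho]$.

Up to an affine function of $z$, $\log\Lambda(z)$ equals $V(x(y)+\sigma(y)z)$, where
$$V(x)=\log\int e^{\eta(t)x-m\psi(\eta(t))}G^+(dt).$$
This convex function does not depend on $y$. Its derivative takes values in $I^+$, so $\int V''\le C$. Let $\mathcal M$ be the centered Hardy–Littlewood maximal function of $V''$, and put $\lambda(y)=\sigma(y)^2\mathcal M(x(y))$. Then $\Gamma(z)\le\lambda(y)z^2$. The weak-type maximal inequality gives
$$|\{y\in\mathcal Y:\lambda(y)>v\}|\le C\sqrt m/v.$$
Consequently $J(y)=\min\{J_{\max},\lceil\log_2(2+\lambda(y))\rceil\}$ satisfies $\int_{\mathcal Y}J^7\le C\sqrt m$.

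With this $J$, (8) and the two bounds on $\Gamma$ give $E(z)e^{\Gamma(z)}\le e$ for $|z|\le\rho$. When $J=J_{\max}$, we use here that $\rho z_J\le1$. Choose $\alpha$ within $1/\rho$ of $\alpha_*$. By (7), the integral in (ii) is at most
$$C\int_{|z|\le\rho}\frac{K^2\Lambda}{p^\circ}(1+\rho|z|)^{1/2}d\nu\le CJ^6w(y)\int\frac{\Omega^2\,d\nu}{(1+\Omega|z|)^{3/2}}\le CJ^7\rho\,w(y).\qquad\square$$

The best kernel depends on $G$, but the data can select one that is nearly as good.

**Lemma 3.** *From at least $Q/3$ independent observations with density $o_G$, one can construct an estimator $\hat r\ge0$, supported on $\mathcal Y$, such that for every $G$*
$$\mathbb E\chi^2\le\frac{C\rho\sqrt m}{Q},\qquad\text{where }\chi^2=\int_{\mathcal Y}\frac{(\hat r-r_G)^2}{q_G+\beta}.$$

*Proof.* Take three disjoint subsamples of size $\lfloor Q/9\rfloor$, and partition the line into bins of width $1/\rho$. On each bin let $\hat w=(1+N)\rho/Q$, where $N$ is the count from the first subsample. By (5), $\mathbb E\hat w\asymp w$ throughout every bin in $T^+$. For a binomial variable, the ratio $(1+N)/(1+\mathbb EN)$ and its reciprocal have uniformly bounded eighth moments. Summing over bins shows that $\mathbb ED_y^8\le C$, where
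$$D_y=\sup_{|y'-y|\le3\rho/2}\frac{\max\{\hat w/w,\,w/\hat w\}(y')}{(1+\rho|y'-y|)^{1/4}}.$$

Let $\hat k$ be the first member of $\mathcal K_y$ that minimizes $\int k^2(1+\rho|y'-y|)^{1/4}\hat w$ to within $1/Q$. Comparison with the kernel in Lemma 2(ii) gives $\int\hat k^2w\le CD_y^2J(y)^7\rho w(y)$. The average $\tilde r(y)$ of $\hat k$ over the second subsample therefore satisfies
$$\mathbb E(\tilde r(y)-r_G(y))^2\le CJ(y)^7\rho w(y)/Q+\beta^2.$$

Let $N'$ be the third subsample's count in the bin containing $y$. Define $\hat r(y)$ by truncating $\tilde r(y)$ to the interval $[0,C_3N'\rho/Q]$.

Suppose first that $q_G(y)\ge\rho/Q$. For large $C_3$, (5) and Chebyshev's inequality show that the upper endpoint falls below $r_G(y)$ with probability at most $C\rho/(Qq_G(y))$. On that event the squared error is at most $Cq_G(y)^2$. Otherwise truncation increases the absolute error by at most $\beta$.

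If $q_G(y)<\rho/Q$, then $\mathbb EN'^2\le CQ(q_G(y)+\beta)/\rho$, which bounds $\mathbb E\hat r(y)^2$ directly. In both cases
$$\mathbb E(\hat r(y)-r_G(y))^2\le CJ(y)^7(\rho/Q)(q_G(y)+\beta).$$
Divide by $q_G(y)+\beta$ and integrate. $\square$

**Theorem 1.** *Under (A1) and (A2), for all large $m$ and all $Q\ge2$,*
$$\Delta_1\le C(\log Q)^{7/4}m^{-1/4}.$$

*Proof.* For $Q<\sqrt m$ use (4). For $\log Q>m^{1/7}$ the bound is trivial. Otherwise split the sample from $a_G$ into halves, compute $\hat r$ from the first half, and put $R=\int\hat r$.

If $\varepsilon R\le1$, replace each observation of the second half, independently with probability $\varepsilon R$, by a draw from $\hat r/R$. Given the first half, the resulting observations are independent with density $\hat b$, where
$$\hat b-b_G=\varepsilon(\hat r-r_G)-\varepsilon(R-1)a_G.$$
We have $\int r_G=1$, and $a_G$, $b_G$ and $|r_G|$ have negligible mass outside $\mathcal Y$. Cauchy–Schwarz thus gives $|R-1|\le2\chi+\beta$. The elementary inequality $(\sqrt u-\sqrt v)^2\le2(u-v)^2/(v+\beta)+\beta$ and (5) now yield
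$$H^2(\hat b,b_G)\le C\varepsilon^2\chi^2+C\sqrt m\,\beta.$$
If $\varepsilon R>1$, make no replacements. The same bound holds because then $\varepsilon\chi\ge c$.

By Lemma 3, the joint law of the two halves is within total variation
$$C(Q\varepsilon^2\,\mathbb E\chi^2+Q\sqrt m\,\beta)^{1/2}\le C\rho^{7/2}m^{-1/4}$$
of the law of two independent samples, one from $a_G$ and one from $b_G$.

Now exchange the roles of the halves. Estimate $r_G$ from the converted half, using Lemma 3 with $o=b$, and convert the first half. Markov kernels contract total variation, so the two errors add. The construction does not involve $G$ and applies to both choices of $(a,b)$. $\square$

The exponent has a simple reading. A sample of size $Q$ resolves frequencies up to $\rho\asymp\sqrt{\log Q}$, so it reveals about $\rho\sqrt m$ features of the prior. Skewness distorts each feature by a relative amount $\rho^3/\sqrt m$. The squared distortions sum to $\rho^7/\sqrt m$.

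The theorem also covers decisions about an individual unit. Leave $Y_i$ unchanged and convert the other $Q-1$ observations. This reproduces the Gaussian joint law of $t_i$ and all the data, with additional error $O(m^{-1/2})$. Hence risks also transfer for bounded losses involving $t_i$, and for averages of such losses over the units.

# 4 Nonequivalence Results

Assume (A1)–(A3). There is then an interval $T_0\subset T$, of length at least $c\sqrt m$, on which $\kappa$ has constant sign and $|\kappa|\asymp m^{-1/2}$. Both lower bounds use the integration-by-parts identity
$$2\int g\,(qg)'''-\int g^2q'''=-3\int q'\,(g')^2.\tag{9}$$
It holds whenever $q$ and its derivatives have Gaussian decay and $g$ and its derivatives grow at most polynomially.

## 4.1 One Support Point

Given a prior $G_0$ and a vector function $\gamma(t)$, let $\Sigma_p$ and $\Sigma_q$ be the covariance matrices of the posterior mean $\mathbb E[\gamma(t)\mid Y]$ in the two models. They are the Fisher information matrices for perturbing $G_0$ in the directions $\gamma$.

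**Lemma 4.** *Let $\ell$ be an integer with $\log m\le\ell\le m^{1/6}$, and put $\epsilon=\ell^{3/2}/\sqrt m$. There are a prior $G_0$ and a function $\gamma:T\to\mathbb R^N$, with $N\asymp\sqrt{m\ell}$, $\int\gamma\,dG_0=0$ and $|\gamma|\le e^{C\ell}$, such that all eigenvalues of $\Sigma_q$ are $1+o(\epsilon)$ and all eigenvalues of $\Sigma_p$ lie in $[1+c\epsilon,2]$. The same statement holds with $[1/2,1-c\epsilon]$ in place of $[1+c\epsilon,2]$.*

*Proof.* In this proof $\rho=A\sqrt\ell$, for a new large constant $A$. Choose $M\asymp\sqrt m/\rho$ centers $v_i$, spaced $3\rho$ apart, with $[v_i-\rho,v_i+\rho]\subset T_0$. Let $G_0$ be the equal mixture of the laws $N(v_i,1)$ truncated to these intervals.

Let $e_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Fix a sign. For each multiple $j$ of four in $[\ell/2,\ell-1]$, put
$$\gamma^{(j)}=(2^{j/2}e_j\pm2^{(j+1)/2}e_{j+1})/\sqrt2.$$
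The components of $\gamma$ are the functions $\sqrt M\,\gamma^{(j)}(t-v_i)1\{|t-v_i|\le\rho\}$, centered under $G_0$.

Since $|e_j(t)|\le(|t|+\sqrt j)^j/\sqrt{j!}$, every combination $f=\sum_jc_j\gamma^{(j)}$ with $\sum c_j^2\le1$ satisfies
$$|f(t)|\le(C+C|t|/\sqrt\ell)^\ell.\tag{10}$$
This gives the bound on $\gamma$. The truncation and centering errors below are at most $(CA)^{C\ell}e^{-c\rho^2}$, with $c,C$ independent of $A$. Fix $A$ so that they are $O(m^{-10})$.

*Separation of blocks.* A unit vector $\xi\in\mathbb R^N$ determines a combination $f_i$ for each center. Put
$$U_i(y)=\int_{|t-v_i|\le\rho}p_t(y)f_i(t-v_i)\phi(t-v_i)\,dt,$$
and define $D_i$ in the same way with $f_i=1$. Up to the errors just described, $\xi^\top\Sigma_p\xi=\int(\sum U_i)^2/\sum D_i$.

By Lemma 1, $D_i$ has mass at most $Ce^{-c\rho^2}$ outside $|y-v_i|\le\rho$. The map $(U,D)\mapsto U^2/D$ has Lipschitz constant $O(K^2)$ on the cone $|U|\le KD$, and (10) allows $K=(CA)^\ell$. Hence
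$$\xi^\top\Sigma_p\xi=\sum_i\int_{|y-v_i|\le\rho}\frac{U_i^2}{D_i}+O(m^{-9}).\tag{11}$$
The same argument applies to $\Sigma_q$.

*A single block.* Translate its center to zero, drop the index $i$, and let $\kappa$ denote the skewness at the center. Let $q$ be the $N(0,2)$ density and $\|\cdot\|$ the norm of $L^2(q)$. Write $\mathcal Tf(y)$ for the mean of $f$ under the Gaussian posterior $N(y/2,1/2)$. Since $\mathcal Te_j(y)=2^{-j/2}e_j(y/\sqrt2)$,
$$g(y):=\mathcal Tf(y)=\sum_jc_j\,\frac{(e_j\pm e_{j+1})(y/\sqrt2)}{\sqrt2},\qquad\|g\|^2=\sum_jc_j^2.$$
Gaussian integration by parts gives $\mathcal T(tf)=yg/2+g'$. The Hermite recurrences then give
$$\|\mathcal T(t^lf)\|\le(3\sqrt\ell)^l\|g\|\quad(l\le\ell),\qquad\|(qg)'''/q\|\le C\ell^{3/2}\|g\|.\tag{12}$$

For $|y|\le\rho$, write (2) as
$$p_t(y)=q_t(y)+\frac\kappa{12}\,\partial_y^3q_t(y)+R_y(t)q_t(y).$$
For any fixed $A'$, the function $R_y$ is analytic on $|t|\le A'\rho$. It is bounded there by $\epsilon'=O(\sqrt{\ell/m}+\ell^3/m)=o(\epsilon)$, so its $l$th Taylor coefficient is at most $\epsilon'(A'\rho)^{-l}$.

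Take $A'$ large. By (10), replacing $R_y$ by its Taylor polynomial of degree $\ell$ changes $U/q$ by $O(m^{-10})$. We may then extend the $t$-integral to $\mathbb R$ at the same cost. This follows from (10) and Cauchy–Schwarz, because the Gaussian posterior gives mass at most $2e^{-\rho^2/4}$ to $|t|>\rho$. Summing the polynomial's terms by (12), we obtain on $|y|\le\rho$
$$\frac Uq=g+\frac\kappa{12}\frac{(qg)'''}{q}+\mathrm{err},\qquad\frac Dq=1+\frac\kappa{12}\frac{q'''}{q}+o(\epsilon),$$
where $\|\mathrm{err}\cdot1\{|y|\le\rho\}\|\le2\epsilon'\|g\|+O(m^{-10})$. The second expansion is uniform, and its middle term is $O(\epsilon)$.

Expand $U^2/D$, extend the polynomial integrals to $\mathbb R$, and use (9) with $q'=-yq/2$. This gives
$$\int_{|y|\le\rho}\frac{U^2}{D}=\|g\|^2+\frac\kappa8\int y\,(g')^2q+o(\epsilon)\|g\|^2+O(m^{-10}).$$
Since the indices $j$ are at least four apart, the Hermite recurrences give
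$$\int y\,(g')^2q=\pm\frac1{\sqrt2}\sum_jc_j^2\,j\sqrt{j+1}.$$
Thus the correction has size of order $\epsilon\|g\|^2$. Its sign is the same in every block and can be chosen freely. In the Gaussian model the block integral is $\|g\|^2+O(m^{-10})$. Summing in (11) completes the proof. $\square$

**Theorem 2.** *Under (A1)–(A3), there is a constant $C_*$ such that, for all large $m$ and all $Q\ge m^{C_*}$, both deficiencies between $\mathcal E_1$ and $\mathcal F_1$ are at least*
$$c\min\{1,(\log Q)^{7/4}m^{-1/4}\}.$$
*They tend to one if $\log Q/m^{1/7}\to\infty$. Consequently, as $m\to\infty$,*
$$\Delta_1\to0\quad\Longleftrightarrow\quad\log Q=o(m^{1/7}).$$

*Proof.* Apply Lemma 4 with $\ell=\lfloor\min(c_1\log Q,m^{1/6})\rfloor$. Choose $c_1$ small and then $C_*$ large, so that $\ell\ge\log m$ and both $\sup|\gamma|$ and $m^3$ are at most $Q^{1/100}$. Consider the priors
$$G_\xi=(1+\xi^\top\gamma/\sqrt Q)\,G_0,$$
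and give $\xi$ the uniform distribution on the ball of radius $m^3$ in $\mathbb R^N$.

Work in either model, with matrix $\Sigma$. Put $V_i=\mathbb E_{G_0}[\gamma(t_i)\mid Y_i]$ and $S=Q^{-1/2}\sum V_i$. The log likelihood ratio is
$$\sum_i\log(1+\xi^\top V_i/\sqrt Q)=\xi^\top S-\tfrac12\xi^\top\Sigma\xi+\mathrm{err}(\xi).$$
Uniformly on the ball,
$$|\mathrm{err}(\xi)|\le m^6\Big\|Q^{-1}\sum_iV_iV_i^\top-\Sigma\Big\|+Cm^9\sup|\gamma|^3/\sqrt Q.$$
Under every $G_\xi$, the matrix norm has expectation at most $Cm^3\sup|\gamma|^3/\sqrt Q$, by a bias and variance calculation in the Frobenius norm. The right side thus has expectation $O(Q^{-2/5})$. It is below $1/m$ with probability $1-O(1/m)$.

Moreover $\mathbb E_\xi|\Sigma^{-1}S-\xi|^2\le CN$, and $N\le m$. Hence $\Sigma^{-1}S$ lies at least $m$ inside the ball with probability $1-O(1/m)$. On these events, the posterior of $\xi$ is within $O(1/m)$ of $N(\Sigma^{-1}S,\Sigma^{-1})$ in total variation.

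Count an estimate as a success if $|\hat\xi-\xi|^2\le v$. By Anderson's inequality, the optimal success probability is
$$P(|N(0,\Sigma^{-1})|^2\le v)+O(1/m).$$
The spectra of $\Sigma_p$ and $\Sigma_q$ are separated by a gap of at least $c\epsilon$. Take $N/v$ to be the midpoint of the gap. The two optimal probabilities then differ by at least
$$P(|\chi_N^2-N|\le c\epsilon N)-O(1/m)\ge c\min(1,\epsilon\sqrt N),$$
and the left side tends to one if $\epsilon\sqrt N\to\infty$. Here $\epsilon\sqrt N\asymp\ell^{7/4}m^{-1/4}$. Lemma 4 allows either model to be the better one, so both deficiencies obey the bound. The final assertion follows on combining this with Theorem 1. $\square$

## 4.2 Several Support Points

In two dimensions there is room for order $m$ distinguishable locations. A prior can use them to label the units, which prevents pooling. The locations are only a constant distance apart, so the proof must allow for their overlap.

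**Theorem 3.** *Assume (A1)–(A3) and fix $d\ge2$. For all sufficiently large $m$ and $Q$,*
$$\Delta_d\asymp\min\{1,\sqrt{Q/m}\}.$$
*In particular, as $m\to\infty$, $\Delta_d\to0$ if and only if $Q=o(m)$.*

*Proof.* The upper bound is (4). Fixing coordinates of $t$ at known values shows that $\Delta_d$ is nondecreasing in $d$. By Theorem 2, we may therefore assume $d=2$ and $\log Q\le m^{1/7}$.

*The priors.* Let $P_*=(1-\pi_0)\delta_0+\pi_0\delta_1$ and $\gamma(t)=1\{t=1\}-\pi_0$. Let $q_*$ be the corresponding Gaussian mixture and $g_*(y)=\mathbb E[\gamma\mid y]$. Put $\mathcal J=\int q_*'(g_*')^2$. As $\pi_0\to0$, dominated convergence gives
$$\mathcal J/\pi_0^2\to\int\phi'(y)e^{2y-1}dy\ne0.$$
Fix $\pi_0$ with $\mathcal J\ne0$. Reflect the construction if necessary so that $-\kappa\mathcal J>0$ on $T_0$. Regard $P_*$ as a law on the first axis of the plane, and $g_*$ as a function of the first coordinate.

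We will choose a large constant $D$, then a small $\theta\le1/2$, and then a small $c_1$. Put $N=\min(Q,\lfloor c_1m\rfloor)$. Choose sites $v_1,\dots,v_N$ on a grid of spacing $D$, at distance at least one from the boundary of $T_0\times T$. Choose them so that some $v_0\in T^2$ is at distance at least $c\sqrt m$ from all of them. For $\xi\in\{-1,1\}^N$, let
$$G_\xi=\Big(1-\frac NQ\Big)\delta_{v_0}+\frac1Q\sum_{j=1}^N\big[(1+\theta\xi_j\gamma)P_*\big](\cdot-v_j).$$
Give $\xi$ the uniform law $\Pi$.

By Lemma 1, two modifications cost only $O(Qe^{-cm^{1/3}})$ in Le Cam distance. First, replace every observation arising from $v_0$ by a blank symbol. Second, condition the exact observations on $|Y_i-t_i|_\infty\le m^{1/6}$. We make both, and take expectations under the Gaussian model.

The likelihood ratio of the joint laws, including the latent variables, is $\Lambda=\prod_i(1+\zeta_i)$. Here $\zeta_i$ has conditional mean zero given the latent variables, vanishes for blanks, and satisfies $|\zeta_i|\le Cm^{-1/2}(1+|Y_i-t_i|^3)$. Given $\xi$, the $\zeta_i$ are independent, with $l$th absolute moment at most $C(N/Q)m^{-l/2}$ for $l=2,3,4$. Expanding the first four moments of $\Lambda$ gives
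$$\|\Lambda-1\|_4\le C\sqrt{N/m},\qquad\Big\|\Lambda-1-\sum_i\zeta_i\Big\|_2\le CN/m.\tag{13}$$

*The information density.* Let $\iota(\xi,Y)$ be the log of the ratio of Gaussian posterior to prior. Let $w_j(y)$ be the posterior probability of site $j$ when $\theta=0$. Put $g_j=w_j\,g_*(\cdot-v_j)$ and $g_\xi=\sum_j\xi_jg_j$, so that $|g_\xi|\le1$. As a function of $Y_1$, $\iota$ equals
$$\log(1+\theta g_\xi(Y_1))-\log(1+\theta g_{\bar\xi}(Y_1))\tag{14}$$
plus a term free of $Y_1$. Here $\bar\xi=\mathbb E[\xi\mid Y_2,\dots,Y_Q]$, and $g_j=w_j=0$ at the blank.

We claim that $\operatorname{Var}\iota\le CN$. Generate the data from $\xi$ and independent randomness for each unit. By (14), changing one observation changes $\iota$ by at most $C$. Resampling one unit's randomness changes its observation with probability at most $2N/Q$. Flipping $\xi_j$ changes at most a Binomial$(Q,1/Q)$ number of observations. With the data held fixed, it changes $\iota$ by at most $C\sum_iw_j(Y_i)$, which has bounded second moment. The Efron–Stein inequality proves the claim.

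The Kullback–Leibler divergence between data laws differing only in $\xi_j$ is at most $C\theta^2$. This bounds the mutual information between $\xi_j$ and the data. By Pinsker's inequality, $\mathbb E\bar\xi_j^2\le C\theta^2$.

*Its response to skewness.* Write the contribution of site $j$ to the exact density minus the Gaussian density as $(a_j+\theta\xi_jb_j)/Q$. Then $|a_j|+|b_j|\le Cm^{-1/2}e^{-c|y-v_j|^2}$. By (14),
$$\mathbb E\Big[\iota\sum_i\zeta_i\Big]=\mathbb E\Phi(\xi)-\mathbb E\Phi(\bar\xi),\qquad\Phi(\xi)=\int\sum_j(a_j+\theta\xi_jb_j)\log(1+\theta g_\xi).$$
Expand the logarithm. The linear terms have mean zero, and the quadratic term in $\bar\xi$ has mean $O(\theta^4N/\sqrt m)$. The difference is therefore
$$\theta^2\sum_j\int\Big(b_jg_j-\tfrac12a_j\sum_lg_l^2\Big)+O(\theta^3N/\sqrt m).$$

In the $j$th integral, replace $g_j$ by $g_*(\cdot-v_j)$ and discard $l\ne j$. This costs at most $Cm^{-1/2}\int e^{-c|y-v_j|^2}(1-w_j)$. The last integral tends to zero as $D\to\infty$, uniformly in $j$ and $N$.

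The second coordinate now integrates out, and we apply (2) to the first. The rounding term contributes $O(1/m)$ after integration by parts, since $[x]-x$ has a bounded antiderivative. Also $u^3q_t=\partial_y^3q_t+3\partial_yq_t$. The first derivative contributes nothing, because $\int g(qg)'=\frac12\int g^2q'$. By (9), the $j$th integral becomes $-\kappa\mathcal J/8+O(1/m)$, with $\kappa$ evaluated at the first coordinate of $v_j$. For $D$ large and $\theta$ small, we conclude that $\mathbb E[\iota\sum\zeta_i]\ge cN/\sqrt m$. For $c_1$ small, (13) and the variance bound give
$$\mathbb E[(\iota-\mathbb E\iota)(\Lambda-1)]\ge cN/\sqrt m.\tag{15}$$

*The decision problem.* Given $\tau$, the statistician chooses a set $\mathcal A\subset\{-1,1\}^N$ with $\Pi(\mathcal A)\le e^{-\tau}$. The payoff is $1\{\xi\in\mathcal A\}-e^\tau\Pi(\mathcal A)$, which lies in $[-1,1]$. The Gaussian Bayes rule is $\mathcal A_\tau=\{\xi:\iota(\xi,Y)>\tau\}$. Let $W_\tau$ be its payoff. The same rule can be used in the exact model, so
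$$\mathbb E[W_\tau(\Lambda-1)]\le2\Delta_2+O(Qe^{-cm^{1/3}}).$$

Integrate over $|\tau-\mathbb E\iota|\le K\sqrt N$. The indicator integrates to a constant plus $\iota-\mathbb E\iota$ truncated at $\pm K\sqrt N$. The penalty integrates to a number in $[0,1]$, since $\int_{\mathbb R}e^\tau\Pi(\mathcal A_\tau)\,d\tau=1$. By Chebyshev's and Hölder's inequalities and (13), truncation changes (15) by at most $CK^{-1/2}N/\sqrt m$. Therefore
$$4K\sqrt N\,\{\Delta_2+O(Qe^{-cm^{1/3}})\}\ge(c-CK^{-1/2})\frac N{\sqrt m}-C\sqrt{N/m}.$$
For a large constant $K$ and all large $N$, this gives $\Delta_2\ge c\sqrt{N/m}$. $\square$

Theorem 3 also shows that borrowing strength is essential in Theorem 1. Suppose equivalence for $d=1$ were achieved, in each direction, by applying one Markov kernel separately to every unit. Taking $G$ to be a point mass would force the squared Hellinger error per unit to be $o(1/Q)$, uniformly in $t$. Applying the same kernels to each of two coordinates would then give $\Delta_2\to0$. Such transformations therefore require $Q=o(m)$.

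# 5 Conclusions

This manuscript identified when the variance-stabilized Gaussian hierarchical model is a faithful substitute for an exponential family model with an unrestricted prior on a compact set. With one parameter per unit, the condition is $\log Q=o(m^{1/7})$. With two or more independently observed parameters, it is $Q=o(m)$.

For uniform-kernel estimates at one support point, with $h\asymp n^{-1/5}$, the first condition reads $\log Q=o(n^{4/35})$. On the stabilized scale, the pointwise Gaussian sampling model used by Ker and Ergün (2004) thus carries the same information as the estimates themselves for exponentially many units. Beyond $Q=o(nh)$, a Gaussian procedure should be applied to the corrected data to inherit its guarantees. The dimension of the raw observations plays no role, since $h$ may be the volume of a window. What matters is the number of density values modelled jointly.

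The results are asymptotic, and the constants have not been optimized. They do not cover nonuniform kernels, for which the sampling distribution of the estimate is not determined by its mean.
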